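# Interneuron populations set the speed limit for statistical adaptation in Hebbian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Early sensory circuits adapt to their input statistics with the help of many types of interneurons. We ask how quickly a circuit with a given number of populations can learn to whiten its inputs, when its wiring and learning rules are chosen optimally. We consider linear circuits with $p$ populations and time-invariant quadratic plasticity rules, and inputs whose covariance has eigenvalues in $[1,\kappa]$. Among nondegenerate circuits whose output code does not drift, we prove that the optimal relaxation time, counted in synaptic updates, scales as $\kappa^{\gamma_p}$ with $\gamma_p=3^{-p+O(\log p)}$. No circuit of fixed size avoids a power of $\kappa$, and $(1+o(1))\log_3\log\kappa$ populations are necessary and sufficient for a polylogarithmic relaxation time. The standard whitening networks, with or without interneurons, need order $\sqrt\kappa$ updates. The upper bound is attained by an explicit network with local learning rules, in which each added population takes a cube root of the relaxation time. This network also converges globally in the online setting.

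## 1 Introduction

Natural stimuli are strongly correlated, with variances spread over many orders of magnitude (Field, 1987). Efficient coding theory proposes that early sensory circuits remove these correlations (Barlow, 1961). Such circuits contain many distinct types of interneurons (Masland, 2012). Are these populations needed for fast adaptation, or could a better learning rule do without them?

Lipshutz, Pehlevan and Chklovskii (2023) gave a first answer. They compared a whitening network with direct recurrent connections to one with a single interneuron population. The convergence time of the gradient flow is linear in the size of the initialization for the first network and logarithmic for the second. This comparison leaves two points open. It concerns two particular learning rules, so it does not show that interneurons are necessary. It also measures continuous time, whereas a circuit makes discrete updates whose size is limited by stability.

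In this work, we count updates and optimize over circuits. If the input covariance has eigenvalues in $[1,\kappa]$, both networks above have relaxation time of order $\sqrt\kappa$ at their best step sizes. We show that the best relaxation time $\tau_p^*(\kappa)$ over the circuits with $p\ge2$ populations specified in Sections 3 and 5 satisfies

$$
\tfrac1{14}\,\kappa^{\,3^{-p}/(260p^3)}\;\le\;\tau_p^*(\kappa)\;\le\;11\,\kappa^{\,(9/2)\,3^{-p}}. \tag{1}
$$

Whitening circuits with interneurons were derived by Pehlevan and Chklovskii (2015). They have since been extended to gain modulation (Duong et al., 2023a,b) and nonlinear interneurons (Lipshutz and Simoncelli, 2024), and global stability has been proved for a related principal subspace network (Lipshutz and Lipshutz, 2026). These works study individual circuits, and we know of no earlier lower bound on adaptation time that holds across architectures and learning rules. Equivariant rules whiten at a rate independent of $\kappa$ (Goodall, 1960; Cardoso and Laheld, 1996), but they leave the output rotated in a way that depends on the input history.

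Our analysis draws on numerical linear algebra. Our network is built from a simplified form of the weighted Halley step for the polar decomposition (Nakatsukasa et al., 2010), which is the source of the cube root. Unrolled matrix iterations have also been used for batch whitening (Huang et al., 2019). The lower bound uses three earlier ideas: noncommuting perturbations can destabilize matrix iterations (Higham, 1986); the characteristic polynomial at 1 limits the speed of a stationary method (Arjevani et al., 2016); and the numerical rank of a Cauchy matrix is tied to the logarithm of its range (Beckermann and Townsend, 2017). The new step is to show that every whitening circuit contains a Cauchy matrix whose rank, after weighting by this characteristic polynomial, is $O(p3^p)$.

Our main contribution is the lower bound in (1) together with the nearly matching network (Theorems 1 and 2). We also bound the time the output needs to complete most of its adjustment (Theorem 3), and prove online convergence of the network (Theorem 4).

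## 2 Statistical whitening

Let $n\ge2$ and let $x\in\mathbb R^n$ be a centered input whose covariance satisfies $I\preceq C\preceq\kappa I$. Write $S=C^{1/2}$, with eigenvalues $s_1,\dots,s_n$. A transform $y=Bx$ whitens the input if $BCB^\top=I$. The ZCA transform is $B=C^{-1/2}$, and $\|BS-I\|_F^2$ is the mean squared distance between $y$ and the ZCA output.

The two networks of Lipshutz et al. (2023) are

$$
y=M^{-1}x,\qquad M\leftarrow M+\eta(yy^\top-I), \tag{2}
$$

$$
y=(WW^\top)^{-1}x,\quad z=W^\top y,\qquad W\leftarrow W+\eta(yz^\top-W). \tag{3}
$$

As in that work, neural activities equilibrate between synaptic updates. In the *online* setting each update uses one sample. In the *offline* setting each update is averaged over the input distribution.

## 3 Hebbian circuits for statistical whitening

A *Hebbian circuit* has $p$ populations of $n$ neurons, with activities $u_1,\dots,u_p$. The input is $u_0=x$, the output is $y=u_p$, and the other populations are interneurons. There are $m\ge1$ plastic $n\times n$ matrices $\mathbf W=(W_1,\dots,W_m)$. The steady state and the updates are

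$$
\sum_{b=0}^pG_{ab}(\mathbf W)\,u_b=0\quad(1\le a\le p),\qquad
W_e\leftarrow W_e+\sum_{a,b=0}^p\gamma^e_{ab}\,u_au_b^\top-H_e(\mathbf W). \tag{4}
$$

Each $G_{ab}$ and $H_e$ is a fixed linear combination of $I$, the plastic matrices and their transposes. All coefficients are arbitrary real numbers and may be tuned to $\kappa$. We only consider weights for which the block matrix $(G_{ab})_{a,b\ge1}$ is invertible, so that $y=B(\mathbf W)x$.

Network (2) has $p=m=1$. Network (3) with $n$ interneurons has $p=2$ and $m=1$. The class also allows arbitrary feedback between populations, plastic feedforward synapses, tied or untied weights, and separate learning rates. Matrices that do not enter $G$ can serve as hidden synaptic variables, such as momentum.

## 4 Derivation of a network with several interneuron populations

A running average of $xx^\top$ learns $C$ to a given relative accuracy with a step size that does not depend on $\kappa$. We use such averages to compress the spectrum of the input without rotating it.

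Consider interneurons with drive $x$, leak $\rho^2\ge1$ and recurrent weights $-M$, where $M\succeq0$. The dynamics $\dot z=x-(M+\rho^2I)z$ converge to $z=(M+\rho^2I)^{-1}x$. Through fixed one-to-one connections, the next population receives the drive

$$
2\rho^{-2}x+2(\rho^2-1)z=\Phi_\rho(M)x,\qquad \Phi_\rho(M):=2\rho^{-2}(M+\rho^4I)(M+\rho^2I)^{-1}.
$$

Once $M=C$, a principal component with standard deviation $s$ leaves with standard deviation $s\Phi_\rho(s^2)$. For $s\in[1,\rho^3]$, the quantity $s\max(s^2,\rho^4)/\max(s^2,\rho^2)$ lies in $[\rho^2,\rho^3]$. Replacing both maxima by sums changes it by a factor in $[1/2,2]$. Hence

$$
s\in[1,\rho^3]\quad\Longrightarrow\quad s\Phi_\rho(s^2)\in[1,4\rho]. \tag{5}
$$

We place $L\ge0$ such populations before network (3), with

$$
r_0=\sqrt\kappa,\qquad \rho_\ell=r_\ell^{1/3},\qquad r_{\ell+1}=4\rho_\ell,\qquad\text{so that}\qquad r_L=8(\sqrt\kappa/8)^{3^{-L}}.
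$$

> **Algorithm 1: A whitening network with $L+1$ interneuron populations**
>
> **initialize** $M_0,\dots,M_{L-1}\succeq0$ and an invertible $n\times n$ matrix $W$
>
> **for** each input $x^{(0)}=x_t$:
> 1. For $\ell=0,\dots,L-1$, set $z^{(\ell)}=(M_\ell+\rho_\ell^2I)^{-1}x^{(\ell)}$ and $x^{(\ell+1)}=2\rho_\ell^{-2}x^{(\ell)}+2(\rho_\ell^2-1)z^{(\ell)}$.
> 2. Set $y=(WW^\top)^{-1}x^{(L)}$ and $z=W^\top y$.
> 3. For each $\ell$, update $M_\ell\leftarrow M_\ell+\eta(x^{(\ell)}x^{(\ell)\top}-M_\ell)$.
> 4. Update $W\leftarrow W+\eta(yz^\top-W)$.

Each drive $x^{(\ell)}$ is a fixed linear combination of $x,z^{(0)},\dots,z^{(\ell-1)}$. Algorithm 1 is therefore a Hebbian circuit with $p=L+2$ and $m=L+1$. Its rules are local: each synapse uses only its own weight and the drives or activities of the two neurons it connects.

Let $S_0=S$ and $S_{\ell+1}=\Phi_{\rho_\ell}(S_\ell^2)S_\ell$. By (5), $I\preceq S_\ell\preceq r_\ell I$. The weights $M_\ell=S_\ell^2$ and $W=S_L^{1/2}$ form an offline fixed point. There $x^{(\ell)}=S_\ell S^{-1}x$, so the output is exactly the ZCA output.

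## 5 Analyses of discrete synaptic dynamics

We first define the relaxation time, then bound it for particular networks and for all circuits. Proofs are in Appendix B.

### 5.1 Adapted states and relaxation time

The offline dynamics commute with conjugation of $C$ and $\mathbf W$ by an orthogonal matrix. When $C$ and $\mathbf W$ are diagonal, they split into $n$ copies of the *one-channel circuit*, which is (4) with $n=1$.

For each $s\in[1,\sqrt\kappa]$, let $w(s)\in\mathbb R^m$ be a fixed point of the one-channel circuit with input variance $s^2$. We assume no continuity in $s$. For $C=U\operatorname{diag}(s_i^2)U^\top$, the matrices $W_e=U\operatorname{diag}(w_e(s_i))U^\top$ form a fixed point, which we call the *adapted state*. Fixed points reached from a common initialization by multiples of the identity always have this form.

Let $J$ be the Jacobian of the offline update at the adapted state, and let $dB$ be the derivative of the transform there. We consider three conditions.

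- **(A1) Approximate whitening.** For each $s$, the one-channel output variance lies in $[1/4,4]$.
- **(A2) Nondegeneracy.** For each $s$, the one-channel Jacobian does not have eigenvalue 1.
- **(A3) No drift.** For each $C$ and each antisymmetric $\Omega$, $\;dB\,[J^t(\Omega\mathbf W-\mathbf W\Omega)]\to0$ as $t\to\infty$.

Condition (A3) says that a circuit previously adapted to a slightly rotated covariance returns, to first order, to its transform for $C$. Its weights need not return. This allows symmetries such as $W\mapsto WU$ in (3).

The *relaxation time* is the least $\tau\in[1,\infty]$ such that, for every $I\preceq C\preceq\kappa I$, all eigenvalues $\mu\ne1$ of $J$ satisfy $|\mu|\le1-1/\tau$. We set $\tau=\infty$ if no such number exists.

### 5.2 Analysis of the existing networks and Algorithm 1

**Proposition 1.** *For each of the networks (2) and (3) at its ZCA fixed points, the infimum of $\tau$ over step sizes $\eta>0$ lies in $[\sqrt\kappa/8,\sqrt\kappa]$. For (3), this holds with any number $k\ge n$ of interneurons.*

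The robustness to initialization found by Lipshutz et al. (2023) thus does not extend to ill-conditioned inputs. Perturbations that do not commute with $C$ force a small step size in (3), and enlarging its single interneuron population does not help. Adding populations with different parameters does.

**Theorem 1.** *Algorithm 1 with $\eta=1/(r_L+3)$ satisfies (A1)–(A3), and*

$$
\tau\le r_L+3\le 11\,\kappa^{(9/2)3^{-p}}.
$$

For example, when $\kappa=10^{12}$, networks (2) and (3) have $\tau\ge125{,}000$. Algorithm 1 has $\tau\le403$, $33$ and $16$ for $p=3$, $4$ and $5$.

### 5.3 A lower bound for Hebbian circuits

**Theorem 2.** *Every Hebbian circuit that satisfies (A1)–(A3) has*

$$
\tau\ge\tfrac1{14}\,\kappa^{1/(130\,m\,p\,3^p)}.
$$

The base 3 has a simple origin. In the fixed point equations a weight counts as a product of two activities, and transmission multiplies it by a third. The one-channel fixed points therefore lie on curves of total weighted degree at most $3^p$, which limits the number of input scales that the circuit can treat separately.

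Let $\tau^*_p(\kappa)$ be the infimum of $\tau$ over circuits with $p$ populations that satisfy (A1)–(A3) and have $m\le2p^2$. This allows a separate plastic matrix for every connection in (4).

**Corollary 1.** *The bounds (1) hold. For any fixed $a>0$, the least $p$ with $\tau_p^*(\kappa)\le(\log\kappa)^a$ is*

$$
\log_3\log\kappa+O(\log\log\log\kappa)\qquad\text{as }\kappa\to\infty.
$$

Indeed, $p=\lceil\log_3\log\kappa\rceil+2$ gives $\tau\le11\sqrt e$. Conversely, $\tau^*_p\le(\log\kappa)^a$ forces $260p^33^p\ge\log\kappa/\log(14(\log\kappa)^a)$.

Condition (A3) cannot be dropped. Goodall's rule is $y=M^{-1}x$, $M\leftarrow M+\eta(xy^\top-M)$. Its Jacobian at $M=S$ acts on $Z=S^{-1}\delta M$ by $Z\mapsto Z-\eta(Z+Z^\top)$, so $\eta=1/2$ gives $\tau=1$. However, the antisymmetric part of $Z$ rotates the output and never decays.

### 5.4 Response time of the output

A slow synaptic mode could in principle have little effect on the output. We next show that the output itself is slow.

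Start from the adapted state for $C$ and switch the covariance to $C_\phi=S(I+\phi\Delta)S$, where $\Delta$ is symmetric. Let $B_t(\phi)$ be the transform after $t$ offline updates. The first-order error caused by the switch is

$$
e_t=\Big\|\,\partial_\phi\big(B_t(\phi)-C_\phi^{-1/2}\big)\big|_{\phi=0}\;S\,\Big\|_F .
$$

The *response time* $T$ is the least positive integer such that $\frac1t\sum_{k<t}e_k\le e_0/4$ for all $t\ge T$, all $C$ and all $\Delta$. It is infinite if there is no such integer.

**Theorem 3.** *There is an absolute constant $c>0$ such that every Hebbian circuit that satisfies (A2), and whose Jacobians $J$ have spectral radius at most 1, has*

$$
T\ge\kappa^{\,c/(m\,p^4\,27^p)}.
$$

*Algorithm 1 with $\eta=1/(r_L+3)$ has $T=O\big(p^29^p\kappa^{(9/2)3^{-p}}\big)$.*

Thus, for $m\le 2p^2$, order $\log\log\kappa$ populations are also necessary and sufficient for a polylogarithmic response time.

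### 5.5 Online analysis of Algorithm 1

The acceleration persists with single samples and far from equilibrium.

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $x_1,x_2,\dots$ be independent and centered, with covariance $I\preceq C\preceq\kappa I$ and $|S^{-1}x_t|^2\le K$ almost surely. Let $\epsilon,\delta\in(0,1)$, $\Lambda=10^LKr_L/(\epsilon\delta)$ and $0<\eta\le\Lambda^{-c}$. Start Algorithm 1 from any weights with $0\preceq M_\ell\preceq RI$ and $R^{-1}I\preceq WW^\top\preceq RI$. Then its transform $B_t$ after $t$ samples satisfies*

$$
\mathbb P\big(\|B_tS-I\|_F>\epsilon\big)\le\delta+te^{-1/\sqrt\eta}\qquad\text{for all }t\ge c\,p\,\eta^{-1}\log(R\kappa\Lambda).
$$

With $\eta=\Lambda^{-c}$, the threshold is $(K/\epsilon\delta)^{O(1)}e^{O(p)}\kappa^{O(3^{-p})}\log(2R\kappa)$ samples. This is polylogarithmic in $\kappa$ when $p=\lceil\log_3\log\kappa\rceil+2$.

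## 6 Discussion

We determined the optimal exponent of the relaxation time of Hebbian whitening circuits, up to a factor polynomial in the number of populations. Within this class, no choice of wiring or plasticity can replace interneurons. For large $\kappa$, Algorithm 1 with $p+O(\log p)$ populations is faster than every admissible circuit with $p$ populations. A handful of populations is enough for any realistic range of variances.

The results have several limitations. The lower bounds concern offline dynamics near adapted states, and their constants make them asymptotic statements. They do not cover time-varying learning rates, neuron-specific gain modulation, sign constraints or nonlinear neurons. We count synaptic updates and ignore the time that neural activities take to settle.

Three questions remain open. One is whether the factor $p^3$ in (1) can be removed. Another is whether the base 27 in Theorem 3 can be lowered to 3. Finally, Algorithm 1 uses the drives of neurons in some of its updates, and rules restricted to pre- and postsynaptic firing rates may obey a stricter limit.

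## A Bézout and martingale inequalities

**Bézout's inequality** (Heintz, 1983, Theorem 1). Define the degree of an algebraic subset of $\mathbb C^N$ as the sum of the degrees of its irreducible components. Then $\deg(X\cap Y)\le\deg X\cdot\deg Y$. In particular, polynomials of degrees at most $d_1,\dots,d_k$, with each $d_i\ge1$, cut out a set of degree at most $d_1\cdots d_k$. A polynomial of degree at most $d$ with finitely many zeros on a curve $\Gamma$ has at most $d\deg\Gamma$ of them.

**Pinelis' inequality** (Pinelis, 1994, Theorem 3.5). If $Z_j$ are martingale differences in a Hilbert space and $\|Z_j\|\le b_j$ for constants $b_j$, then

$$
\mathbb P\Big(\big\|\textstyle\sum_jZ_j\big\|\ge r\Big)\le2\exp\Big(-r^2\big/\big(2\textstyle\sum_jb_j^2\big)\Big).
$$

## B Proofs of main results

### B.1 Proofs of Proposition 1 and Theorem 1

Work in an eigenbasis of $C$.

For (2), $J\,\delta M=\delta M-\eta(S^{-1}\delta M+\delta M^\top S^{-1})$. On symmetric matrices the eigenvalues are $1-\eta(1/s_i+1/s_j)$, and $J$ is the identity modulo symmetric matrices. If $\tau<\infty$, then $C=I$ forces $\eta<1$, and $C=\kappa I$ gives $1/\tau\le2\eta/\sqrt\kappa$. The choice $\eta=1/2$ gives $\tau=\sqrt\kappa$.

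For (3), let $A=WW^\top$. At $A=S$,

$$
J\,\delta W=\delta W-\eta(S^{-1}\delta A+\delta A\,S^{-1})W.
$$

Thus $J$ is the identity where $\delta A=0$, and it induces

$$
\delta A_{ij}\mapsto\Big(1-\eta\,\frac{(s_i+s_j)^2}{s_is_j}\Big)\delta A_{ij}. \tag{6}
$$

The fraction lies in $[4,\sqrt\kappa+3]$. It equals 4 when $i=j$, and exceeds $\sqrt\kappa$ when $(s_i,s_j)=(1,\sqrt\kappa)$. So $\tau<\infty$ forces $\eta<2/\sqrt\kappa$, and then $1/\tau\le4\eta<8/\sqrt\kappa$. The choice $\eta=1/(\sqrt\kappa+3)$ gives $\tau\le\sqrt\kappa$. This proves Proposition 1.

In Algorithm 1, the drive $x^{(\ell)}$ depends only on earlier populations, so $J$ is block triangular. The block of each $M_\ell$ is $(1-\eta)I$. The block of $W$ is that of network (3), with $S_L$ in place of $S$.

The variables $(M_0,\dots,M_{L-1},A)$ evolve autonomously and determine $B$. For $\eta=1/(r_L+3)$, (6) shows that their Jacobian has all eigenvalues in $[0,1-\eta]$. This gives (A3). The remaining eigenvalues of $J$ equal 1 and come from directions with $\delta A=0$, so $\tau\le1/\eta$. There are no such directions when $n=1$, which gives (A2). Condition (A1) holds because $B=S^{-1}$. Finally, $r_L\le8\kappa^{3^{-L}/2}$ and $L=p-2$. ∎

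### B.2 The curves of one-channel fixed points

Write $u_a=V_a\xi$, where $\xi$ has identity covariance and $V_0$ is any square matrix with $V_0V_0^\top=C$. The offline dynamics are

$$
\sum_{b=0}^pG_{ab}(\mathbf W)V_b=0,\qquad W_e\leftarrow W_e+\sum_{a,b}\gamma^e_{ab}V_aV_b^\top-H_e(\mathbf W). \tag{7}
$$

For $n=1$, a fixed point is a point $\theta=(v_0,\dots,v_p,w_1,\dots,w_m)$ satisfying

$$
\sum_bG_{ab}(w)v_b=0\quad(1\le a\le p),\qquad\sum_{a,b}\gamma^e_{ab}v_av_b=H_e(w)\quad(1\le e\le m). \tag{8}
$$

Let $\mathcal Z$ be the set of complex solutions of (8). Let $\theta(s)\in\mathcal Z$ be the point with $v_0=s$ and $w=w(s)$.

Give each $v_a$ weight 1 and each $w_e$ weight 2, and let $\mathcal P_k$ be the space of polynomials of weighted degree at most $k$. The polynomial $g(\theta)=\det(G_{ab}(w))_{a,b\ge1}$ lies in $\mathcal P_{2p}$ and is nonzero at each $\theta(s)$.

**Lemma 1.** *Assume (A2). There is a finite family $\mathcal C$ of irreducible curves whose union contains every $\theta(s)$ and such that, for all $k\ge1$,*

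$$
\sum_{\Gamma\in\mathcal C}\dim\big(\mathcal P_k|_\Gamma\big)\le2k\,3^p .
$$

*Proof.* Consider the Jacobian of (8) at $\theta(s)$ with respect to $(v_1,\dots,v_p,w)$. The block $(G_{ab})_{a,b\ge1}$ is invertible. Its Schur complement is, up to sign, the one-channel matrix $J-I$, which is invertible by (A2). By the implicit function theorem, $\mathcal Z$ is a smooth curve parameterized by $v_0$ near $\theta(s)$. Let $\mathcal C$ consist of the irreducible components of $\mathcal Z$ that contain some $\theta(s)$. They are curves on which $v_0$ is nonconstant.

Choose constants $\beta_e$ so that no $w_e-\beta_e$ vanishes identically on a curve of $\mathcal C$, and define

$$
\pi(v,\omega)=(v,\ \omega_1^2+\beta_1,\ \dots,\ \omega_m^2+\beta_m).
$$

This map is finite, so it sends irreducible algebraic sets onto irreducible algebraic sets of the same dimension. The set $\pi^{-1}(\mathcal Z)$ is cut out by $p$ equations of degree at most 3 and $m$ equations of degree at most 2.

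For $\Gamma\in\mathcal C$, let $\tilde\Gamma$ be the union of the one-dimensional components of $\pi^{-1}(\Gamma)$. Each of these maps onto $\Gamma$. Each is also a component of $\pi^{-1}(\mathcal Z)$, since a larger irreducible subset would map onto an irreducible subset of $\mathcal Z$ strictly containing $\Gamma$. Distinct curves $\Gamma$ give distinct components, so Bézout's inequality yields

$$
\sum_{\Gamma\in\mathcal C}\deg\tilde\Gamma\le3^p2^m.
$$

All but finitely many points of $\Gamma$ have $2^m$ preimages in $\tilde\Gamma$. Let $d_\Gamma=\dim(\mathcal P_k|_\Gamma)$. Some $f\in\mathcal P_k$ vanishes at $d_\Gamma-1$ of these points without vanishing identically on $\Gamma$. The polynomial $f\circ\pi$ has degree at most $k$ and finitely many zeros on $\tilde\Gamma$. Therefore $2^m(d_\Gamma-1)\le k\deg\tilde\Gamma$.

Summing gives $\sum_\Gamma(d_\Gamma-1)\le k3^p$. Since $1$ and $v_0$ are independent on $\Gamma$, we have $d_\Gamma\le2(d_\Gamma-1)$. ∎

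### B.3 Linearization in a pair of channels

Take $V_0=\operatorname{diag}(s,s',1,\dots,1)$ and its adapted state. Put $\theta=\theta(s)$ and $\theta'=\theta(s')$. All matrices in (7) are then diagonal, so perturbations supported on the entries $(1,2)$ and $(2,1)$ stay there to first order.

Collect these two entries of all $\delta W_e$ in $X\in\mathbb R^{2m}$, those of $\delta V_1,\dots,\delta V_p$ in $Y\in\mathbb R^{2p}$, and those of $\delta V_0$ in $Y^{\rm in}\in\mathbb R^2$. Linearizing (7) gives

$$
\mathsf GY+\mathsf PX+\mathsf G_0Y^{\rm in}=0,\qquad X\leftarrow X+\mathsf QY+\mathsf Q_0Y^{\rm in}-\mathsf HX. \tag{9}
$$

Here $\mathsf H$ is constant, $\mathsf P,\mathsf Q,\mathsf Q_0$ are linear in $(v,v')$, and $\mathsf G,\mathsf G_0$ are affine in $(w,w')$. Moreover $\det\mathsf G=g(\theta)g(\theta')$. The restriction of $J$ to these entries is $J_{12}=I-\mathsf H-\mathsf Q\mathsf G^{-1}\mathsf P$.

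For a parameter $\zeta$, consider the system

$$
\begin{pmatrix}\zeta I+\mathsf H&-\mathsf Q\\ \mathsf P&\mathsf G\end{pmatrix}\begin{pmatrix}X\\Y\end{pmatrix}=\begin{pmatrix}\mathsf Q_0Y^{\rm in}\\-\mathsf G_0Y^{\rm in}\end{pmatrix}. \tag{10}
$$

Its determinant is

$$
\chi(\zeta;\theta,\theta')=g(\theta)g(\theta')\det\big((1+\zeta)I-J_{12}\big). \tag{11}
$$

Let $o(Y)$ denote the coordinate $(\delta V_p)_{12}$. By Cramer's rule, the solution of (10) has $o(Y)=\nu/\chi$, where $\nu$ is the determinant with the corresponding column replaced by the right-hand side.

Both $\chi$ and $\nu$ are polynomials in $(\zeta,\theta,\theta')$. To bound their degrees, give weight 1 to the last $2p$ rows and columns, and weight 0 to the others. In either determinant, the weighted degree of an entry is at most its row weight plus its column weight. Hence, for fixed $\theta'$ and $Y^{\rm in}$,

$$
\text{every coefficient of }\chi\text{ and }\nu\text{ in }\zeta\text{ lies in }\mathcal P_{4p}\text{ as a function of }\theta. \tag{12}
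$$

### B.4 Proof of Theorem 2

Assume $\tau<\infty$ and fix $Y^{\rm in}=(1,-1)$.

**Step 1: symmetry produces a Cauchy kernel.** For orthogonal $U$, the map $(W_e,V_a)\mapsto(UW_eU^\top,\,UV_aU)$ preserves fixed points of (7). Take $U=\exp(\phi\Omega)$, where $\Omega_{12}=-\Omega_{21}=1/(s+s')$ and all other entries vanish. Differentiating at $\phi=0$ gives

$$
\delta W_e=\Omega W_e-W_e\Omega,\qquad(\delta V_a)_{12}=-(\delta V_a)_{21}=\frac{v_a+v_a'}{s+s'}.
$$

For $a=0$ these entries equal $Y^{\rm in}$. We thus obtain a solution $(X^*,Y^*)$ of (10) at $\zeta=0$.

Subtract it from the solution at $\zeta>0$ and expand the resolvent of $J_{12}$. This gives

$$
\frac\nu\chi=o(Y^*)-\zeta\sum_{t\ge0}(1+\zeta)^{-t-1}\,o\big(-\mathsf G^{-1}\mathsf PJ_{12}^tX^*\big).
$$

The last factor is $s'$ times the $(1,2)$ entry of $dB[J^t(\Omega\mathbf W-\mathbf W\Omega)]$. It tends to zero by (A3), and hence so does its Abel mean as $\zeta\downarrow0$. Therefore

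$$
\lim_{\zeta\downarrow0}\frac{\nu(\zeta;\theta,\theta')}{\chi(\zeta;\theta,\theta')}=\frac{v_p+v_p'}{s+s'}. \tag{13}
$$

**Step 2: removing the neutral modes.** Write $\chi=\sum_j\chi_j\zeta^j$ and $\nu=\sum_j\nu_j\zeta^j$. Fix $\Gamma\in\mathcal C$, and let $j$ be the least index for which $\chi_j$ is not identically zero on $\Gamma\times\Gamma$. It exists because $\chi_{2m}=g(\theta)g(\theta')$.

Suppose that $\theta(s),\theta(s')\in\Gamma$ and that $\chi_j$ is nonzero at this pair. By (11) and (13),

$$
\frac{\nu_j(\theta,\theta')}{g(\theta)g(\theta')}=\frac{v_p+v_p'}{s+s'}\prod_{\mu\ne1}(1-\mu), \tag{14}
$$

where $\mu$ runs over the eigenvalues of $J_{12}$ with multiplicity. There are at most $2m$ factors, each of modulus in $[1/\tau,2]$. So the product has modulus in $[\tau^{-2m},4^m]$.

**Step 3: separated scales give independent polynomials.** Let $q=(14\tau)^{4m}$. Suppose that the intervals $I_a=[q^a,2q^a]$, $0\le a<N$, all lie in $[1,\sqrt\kappa]$. Label each interval by a curve $\Gamma\in\mathcal C$ and a sign such that, for infinitely many $s\in I_a$, the point $\theta(s)$ lies on $\Gamma$ and $v_p$ has that sign.

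Fix a label, let $\mathcal A$ be the set of indices that carry it, and take $j$ from Step 2. The points $\theta\in\Gamma$ for which $\chi_j(\theta,\cdot)$ vanishes on all of $\Gamma$ form a proper algebraic subset of $\Gamma$, hence a finite set. For each $a\in\mathcal A$, choose $s_a\in I_a$ with the given label so that $\theta(s_a)$ avoids this set.

Each $\chi_j(\theta(s_a),\cdot)$ now has finitely many zeros on $\Gamma$. For each $b\in\mathcal A$, choose $s_b'\in I_b$ with the given label so that $\theta(s_b')$ avoids all of these zeros. Then (14) applies to every entry of the square matrix

$$
F_{ab}=\sqrt{s_as_b'}\;\frac{\nu_j(\theta(s_a),\theta(s_b'))}{g(\theta(s_a))\,g(\theta(s_b'))},\qquad a,b\in\mathcal A .
$$

By (A1) and the common sign, $1\le|v_p+v_p'|\le4$. The ratio $\sqrt{s_as'_b}/(s_a+s'_b)$ is at least $1/3$ when $a=b$, and at most $\sqrt2\,q^{-|a-b|/2}$ otherwise. Since $\sqrt q-1\ge48(2\tau)^{2m}$,

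$$
|F_{aa}|\ge\frac{\tau^{-2m}}3,\qquad\sum_{b\ne a}|F_{ab}|\le\frac{12\cdot4^m}{\sqrt q-1}\le\frac{\tau^{-2m}}4.
$$

So $F$ is strictly diagonally dominant and therefore invertible. It follows that the polynomials $\nu_j(\cdot,\theta(s_b'))$, $b\in\mathcal A$, are linearly independent on $\Gamma$. By (12), $|\mathcal A|\le\dim(\mathcal P_{4p}|_\Gamma)$.

**Step 4: counting.** Summing over both signs and all curves, Lemma 1 gives $N\le16p3^p$. The interval with index $16p3^p$ therefore cannot fit, which means $\sqrt\kappa<2q^{16p3^p}$. Since $4\le\sqrt q$,

$$
\kappa<(14\tau)^{128mp3^p+2m}\le(14\tau)^{130mp3^p}.\qquad∎
$$

### B.5 Proof of the lower bound in Theorem 3

Assume $T<\infty$. The definition of $T$ forces $T\ge4$. Put $\zeta=1/(5T)$.

**Step 1: the response as a ratio of polynomials.** In the setting of B.3, let $\Delta_{12}=\Delta_{21}=1$ be the only nonzero entries of $\Delta$. To first order, the switch to $C_\phi$ is realized by $Y^{\rm in}=(0,s')$.

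Let $(X_t,Y_t)$ solve (9) from $X_0=0$. Since $V_p=BV_0$ and $(\delta V_0)_{12}=0$, we have $o(Y_t)=(\partial_\phi B_t\,S)_{12}$. The divided difference formula for the inverse square root gives

$$
\big(\partial_\phi C_\phi^{-1/2}\,S\big)_{ij}=-\frac{s_j}{s_i+s_j}\,\Delta_{ij}. \tag{15}
$$

Hence $e_0\le1$ and $|o(Y_t)+s'/(s+s')|\le e_t$.

The Abel mean $\zeta\sum_t(1+\zeta)^{-t-1}(X_t,Y_t)$ converges, because $J_{12}$ has spectral radius at most 1, and it solves (10). Also $\sum_{k<t}e_k\le(t+T)/4$ for every $t$. Summation by parts then gives

$$
\Big|\frac\nu\chi+\frac{s'}{s+s'}\Big|\le\zeta^2\sum_{t\ge1}(1+\zeta)^{-t-1}\,\frac{t+T}4\le\frac{1+\zeta T}4=0.3. \tag{16}
$$

**Step 2: a bounded function that separates scales.** Let $d=10p3^p$, $N=(d+1)(d+3)$ and $q=\kappa^{1/(2N)}$. If $q<81$, then $\log\kappa=O(d^2)$ and the claim follows from $T\ge4$. So assume $q\ge81$.

For $1\le a,b\le N$, put $s_a=q^a$ and $s_b'=q^{b-1/2}$. Let $\bar\chi_{ab}$ and $\bar\nu_{ab}$ be the values of $\chi$ and $\nu$ at the pair $(s_a,s_b')$, divided by $g(\theta(s_a))g(\theta(s_b'))$. Let $h_{ab}=\bar\nu_{ab}/\bar\chi_{ab}$. By (11) and (16),

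$$
\zeta^{2m}\le|\bar\chi_{ab}|\le9^m,\qquad|h_{ab}|\le1.3,\qquad|h_{ab}-h_{bb}|\ge0.2\quad(a<b).
$$

Consider the vectors $R_a=(\bar\chi_{ab},\bar\nu_{ab})_b\in\mathbb R^{2N}$, which satisfy $\|R_a\|_1\le3N9^m$. For $a<b$, the identity

$$
\bar\chi_{ab}(h_{ab}-h_{bb})=(\bar\nu_{ab}-\bar\nu_{bb})+h_{bb}(\bar\chi_{bb}-\bar\chi_{ab})
$$

shows that $\|R_a-R_b\|_\infty\ge\zeta^{2m}/12$.

Let $\omega$ be uniform on $[-1,1]^{2N}$. For a given pair, the event $|\omega\cdot(R_a-R_b)|<\|R_a-R_b\|_\infty/N^2$ has probability at most $N^{-2}$. Some $\omega$ therefore avoids all these events. For this $\omega$, the numbers $f_a=\omega\cdot R_a/(3N9^m)$ satisfy

$$
|f_a|\le1,\qquad|f_a-f_b|\ge\sigma:=\frac{(\zeta/3)^{2m}}{36N^3}\quad(a\ne b).
$$

By (12), there is a single $f\in\mathcal P_{4p}$ with $f_a=f(\theta(s_a))/g(\theta(s_a))$ for all $a$.

**Step 3: an algebraic relation.** The $(d+1)^2$ polynomials $v_0^if^jg^{d-j}$, $0\le i,j\le d$, lie in $\mathcal P_{5pd}$. By Lemma 1, their restrictions to the union of the curves span a space of dimension at most $10pd3^p=d^2$. So there are polynomials $P_0,\dots,P_d$ of degree at most $d$, not all zero, such that

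$$
\sum_{i=0}^ds_a^iP_i(f_a)=0,\qquad1\le a\le N. \tag{17}
$$

Let $\|P_i\|$ be the supremum norm on $[-1,1]$. The largest index $i$ that maximizes $s_a^i\|P_i\|$ is nondecreasing in $a$. Some $i$ is therefore a maximizer for $d+3$ consecutive values of $a$.

At each of the $d+1$ interior values, comparison with $a\pm1$ gives $s_a^j\|P_j\|\le q^{-|i-j|}s_a^i\|P_i\|$ for all $j$. By (17), $|P_i(f_a)|\le2\|P_i\|/(q-1)$ at these values. Lagrange interpolation at these $\sigma$-separated points yields

$$
1\le(d+1)(2/\sigma)^d\,\frac2{q-1}.
$$

Since $\log(2/\sigma)=O(mp\log T)$, we conclude that

$$
\log\kappa=2N\log q=O(d^3mp\log T)=O(mp^427^p\log T).\qquad∎
$$

### B.6 Proof of the upper bound in Theorem 3

Measure errors in Algorithm 1 relative to the fixed point by writing

$$
x^{(\ell)}=S_\ell(I+D_\ell)\xi,\qquad M_\ell=S_\ell(I+E_\ell)S_\ell,\qquad y=(I+D_{L+1})\xi.
$$

The update of $M_\ell$ becomes

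$$
E_\ell\leftarrow(1-\eta)E_\ell+\eta\big((I+D_\ell)\xi\xi^\top(I+D_\ell)^\top-I\big). \tag{18}
$$

The resolvent identity applied to $\Phi_{\rho_\ell}(M_\ell)-\Phi_{\rho_\ell}(S_\ell^2)$ gives, for $\ell<L$,

$$
I+D_{\ell+1}=\Big[I-\Theta_\ell E_\ell\big(I+E_\ell+\rho_\ell^2S_\ell^{-2}\big)^{-1}\Big](I+D_\ell), \tag{19}
$$

where $\Theta_\ell=(\rho_\ell^4-\rho_\ell^2)(S_\ell^2+\rho_\ell^4I)^{-1}$ satisfies $0\preceq\Theta_\ell\preceq I$.

Now let $x=S(I+\phi\Delta)^{1/2}\xi$, and denote derivatives at $\phi=0$ by dots. Then $\dot D_0=\Delta/2$. In an eigenbasis of $C$, the offline forms of (18) and (19) linearize entrywise to

$$
\dot E_\ell^{ij}\leftarrow(1-\lambda)\dot E_\ell^{ij}+\lambda(\dot D_\ell+\dot D_\ell^\top)^{ij},\qquad\dot D_{\ell+1}^{ij}=\dot D_\ell^{ij}-\beta\dot E_\ell^{ij}. \tag{20}
$$

Here $\dot E_\ell=0$ initially, and $\lambda\in[\eta,1]$ and $\beta\in[0,1]$ depend on $(\ell,i,j)$.

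The same form holds for $\ell=L$. If $\sigma_i$ are the eigenvalues of $S_L$, set $\dot E_L^{ij}=(\sigma_i^{-1}+\sigma_j^{-1})\dot A_{ij}$. The change in drive adds $\eta(\sigma_i+\sigma_j)(\dot D_L+\dot D_L^\top)^{ij}$ to (6), and $\dot D_{L+1}=\dot D_L-S_L^{-1}\dot A$. This is (20) with $\lambda=\eta(\sigma_i+\sigma_j)^2/(\sigma_i\sigma_j)$ and $\beta=\sigma_j/(\sigma_i+\sigma_j)$.

The limits in (20) satisfy $\|\dot E_{\ell,\infty}\|_F\le2\|\dot D_{\ell,\infty}\|_F\le3^\ell\|\Delta\|_F$. Let $a_\ell^2=\sum_{t\ge0}\|\dot D_{\ell,t}-\dot D_{\ell,\infty}\|_F^2$. Then $a_0=0$, and Young's convolution inequality gives

$$
a_{\ell+1}\le3a_\ell+3^\ell\|\Delta\|_F/\sqrt\eta,\qquad\text{so}\qquad a_{L+1}\le(L+1)3^L\|\Delta\|_F/\sqrt\eta .
$$

The limit of (20) is the derivative of the fixed point for $C_\phi$, whose transform is $C_\phi^{-1/2}$. Hence $\sum_te_t^2=a_{L+1}^2$. By (15), $e_0\ge\|\Delta\|_F/2$. Therefore $\frac1t\sum_{k<t}e_k\le a_{L+1}/\sqrt t\le e_0/4$ once $t\ge64(L+1)^29^L/\eta$. ∎

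### B.7 Proof of Theorem 4

The last stage receives a badly scaled drive while the earlier populations adapt, and a slightly perturbed drive afterwards. The following lemma shows that it recovers.

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. Run (3) on an adapted sequence with $|x_t|^2\le K$, where $K\ge2$. Suppose that its conditional second moments $C_t$ satisfy $\|C_t-C\|_F\le\alpha\le1/2$, where $C\succeq I$. If $\eta\le K^{-c_0}$ and $A=WW^\top$ initially satisfies $\operatorname{Tr}A+\operatorname{Tr}A^{-1}\le R$, then*

$$
\mathbb E\|A_t^2-C\|_F^2\le K^{c_0}\big(R^{c_0}e^{-\eta t/2}+\alpha+\eta\big).
$$

*Proof.* Since $C_t\succeq I/2$, we have $n\le2K$. A subscript $+$ denotes the value after one update, and $\mathbb E_t$ denotes conditional expectation. The update is $A_+=NAN$ with $N=(1-\eta)I+\eta yy^\top$. Let $a=\operatorname{Tr}A$, $b=\operatorname{Tr}A^{-1}$ and $\beta=\|A^{-1}\|$.

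Since $N^{-2}\preceq(1-\eta)^{-2}(I+\eta yy^\top)^{-1}$,

$$
b_+\le(1-\eta)^{-2}(1-\vartheta)\,b,\qquad\vartheta:=\frac{\eta\,y^\top A^{-1}y}{b\,(1+\eta|y|^2)}\in[0,1].
$$

We have $|y|^2\le K\beta^2$, $b\le n\beta$ and $\mathbb E_t\,y^\top A^{-1}y\ge\beta^3/2$. Consequently $\mathbb E_t\vartheta\ge\min(\eta\beta^2,1/K)/(8K)$.

Fix an integer $j\ge1$ and assume $\eta\le1/(40jK^2)$. If $\beta^2\ge40jK$, then $\mathbb E_t\vartheta\ge5j\eta$, and

$$
\mathbb E_tb_+^j\le(1-\eta)^{-2j}(1-5j\eta)\,b^j\le(1-\eta)b^j.
$$

Otherwise $b\le2K\sqrt{40jK}$ and $b_+^j\le(1-\eta)^{-2j}b^j$. In both cases, $\mathbb E_tb_+^j\le(1-\eta)b^j+\eta K^{O_j(1)}$.

Expanding $\operatorname{Tr}(NAN)$ gives $a_+\le(1-\eta)a+\eta(2Kb+K^2b^3)$. By convexity, $a_+^j\le(1-\eta)a^j+\eta(2Kb+K^2b^3)^j$. Put $Z=K+a+b$. Iterating these bounds, with moments of $b$ up to order $3j$, gives

$$
\mathbb EZ_t^j\le K^{O_j(1)}\big(1+R^{3j}e^{-\eta t/2}\big)\qquad\text{if }\eta\le1/(120jK^2). \tag{21}
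$$

Let $\Psi(A)=\|A^2-C\|_F^2$. We use the Lyapunov identity of Lipshutz et al. (2023, proof of Proposition 2):

$$
\big\langle\nabla\Psi(A),\,A^{-1}C+CA^{-1}-2A\big\rangle=-4\Psi(A)-4\|A^{-1/2}(A^2-C)A^{1/2}\|_F^2 .
$$

The increment of $A$ is

$$
A_+-A=\eta(A^{-1}xx^\top+xx^\top A^{-1}-2A)+\eta^2(yy^\top-I)A(yy^\top-I).
$$

The coefficients of $\eta$ and $\eta^2$ are bounded by a fixed power of $Z$. So are the first two derivatives of the quartic $\Psi$ between $A$ and $A_+$. Taylor's theorem therefore gives, for an absolute constant $j$,

$$
\mathbb E_t\Psi(A_+)\le(1-4\eta)\Psi(A)+\eta(\alpha+\eta)Z^j.
$$

Taking expectations, inserting (21) and summing the recursion proves the lemma. ∎

We now prove the theorem. Let $\xi_t=S^{-1}x_t$, so that $D_0=0$ and $n\le K$. Put $\alpha=\Lambda^{-c_1}$ and $\alpha_\ell=10^{\ell-L}\alpha$. The absolute constant $c_1\ge5$ is chosen first and $c$ afterwards. Note that $\alpha\le\epsilon/32$.

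**Step 1: the first $L$ populations.** Each $M_\ell$ stays positive semidefinite, so $\|\Phi_{\rho_\ell}(M_\ell)\|\le2$. At all times, therefore,

$$
|x^{(\ell)}|^2\le K':=4^L\kappa K,\qquad\|E_\ell\|_F\le\sqrt n\,(R+K').
$$

Choose an integer $t_1=O(\eta^{-1}\log(R\kappa\Lambda))$ with $(1-\eta)^{t_1}\sqrt n\,(R+K')\le\alpha_0$.

The forcing in (18) is the sum of $D_\ell+D_\ell^\top+D_\ell D_\ell^\top$ and the noise $(I+D_\ell)(\xi\xi^\top-I)(I+D_\ell)^\top$. Multiplied by the indicator of $\|D_\ell\|_F\le1$, the noise is a martingale difference of Frobenius norm at most $8K$. Consider its sum with weights $\eta(1-\eta)^k$ over a window of length $t_1$. By Pinelis' inequality, this sum has norm above $\alpha_0$ with probability at most $2\exp(-\alpha_0^2/(128K^2\eta))$.

Let $\mathcal E$ be the event that this happens for no $\ell<L$ and no window ending by time $t$. For large $c$, a union bound gives $\mathbb P(\mathcal E^c)\le te^{-1/\sqrt\eta}$.

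On $\mathcal E$, we claim that $\|D_\ell\|_F\le\alpha_\ell$ at all times in $[\ell t_1,t]$. This holds for $\ell=0$. If it holds for $\ell$, unrolling (18) for $t_1$ steps gives, at all times in $[(\ell+1)t_1,t]$,

$$
\|E_\ell\|_F\le2\alpha_0+2\alpha_\ell+\alpha_\ell^2\le5\alpha_\ell .
$$

Since $E_\ell$ is symmetric, (19) then gives

$$
\|D_{\ell+1}\|_F\le\alpha_\ell+\frac{5\alpha_\ell(1+\alpha_\ell)}{1-5\alpha_\ell}\le10\alpha_\ell=\alpha_{\ell+1}.
$$

**Step 2: the transient of the last stage.** Two inequalities from the proof of Lemma 2 hold pathwise for any drive with $|x^{(L)}|^2\le K'$:

$$
b_+\le(1-\eta)^{-2}b,\qquad a_+\le(1-\eta)a+\eta(2K'b+K'^2b^3).
$$

At time $Lt_1$ we therefore have $a+b\le R'$ for a deterministic $R'$ with $\log R'=O(p\log(R\kappa\Lambda))$.

**Step 3: recovery.** From time $Lt_1$ on, run a copy of the last stage in which $D_L$ is replaced by 0 whenever $\|D_L\|_F>\alpha$. On $\mathcal E$, this copy agrees with Algorithm 1 up to time $t$. Its drive has squared norm at most $4r_L^2K\le\Lambda^4$. Its conditional second moment is within $3r_L^2\alpha$ of $S_L^2$ in Frobenius norm. Lemma 2 gives, for the copy,

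$$
\mathbb E\|A_t^2-S_L^2\|_F^2\le\Lambda^{4c_0}\big(R'^{\,c_0}e^{-\eta(t-Lt_1)/2}+3\Lambda^2\alpha+\eta\big)\le\epsilon^2\delta/16,
$$

provided that $c_1$ and then $c$ are large enough.

By Markov's inequality, outside an event of probability $\delta+te^{-1/\sqrt\eta}$, Algorithm 1 has $\|A_t^2-S_L^2\|_F\le\epsilon/4$ and $\|D_{L,t}\|_F\le\alpha$.

We have $A^2-S_L^2=A(A-S_L)+(A-S_L)S_L$. The operator $X\mapsto AX+XS_L$ is self-adjoint with eigenvalues at least 1, so $\|A_t-S_L\|_F\le\epsilon/4$. It follows that $\|A_t^{-1}\|\le4/3$ and $\|A_t^{-1}S_L-I\|_F\le\epsilon/3$. Since $B_tS=A_t^{-1}S_L(I+D_{L,t})$,

$$
\|B_tS-I\|_F\le(1+\alpha)\,\epsilon/3+\alpha\le\epsilon.\qquad∎
$$
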